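# The Price of Unknown Clusters in Networked Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how closely federated learning over a known graph can approach an oracle that is told which local datasets to pool. With $k$ clusters and $d$ model parameters, the oracle has total excess risk of order $kd$. We give a polynomial-time method with excess risk of order $kd+\Phi\sqrt d$, up to logarithmic factors, where $\Phi$ is the size of the cluster boundary measured by effective resistance. This holds on every weighted graph, for smooth and strongly convex expected losses with bounded condition number, even with one data point per node. It requires no separation, balance or connectivity of the clusters. Losses may differ within a cluster, and the method competes with the best clustering of arbitrary nodes. With more computation, the same method attains the minimax rate $kd+\Phi$. Under the bipartite planted clique conjecture, the factor $\sqrt d$ is unavoidable in polynomial time. The network Lasso can incur order $\Phi d$, however it is tuned.

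## I. Introduction

Many applications produce small local datasets that are related by a network. A single dataset is too small to train a high-dimensional model, while a single global model ignores the differences between nodes. Clustered federated learning (FL) trains one model for each group of similar nodes. The difficulty is that the groups are unknown.

SarcheshmehPour, Tian, Zhang and Jung [1] use an empirical graph, whose edges suggest which datasets are similar, to guide this pooling. They show that generalized total variation (GTV) minimization stays close to an oracle that knows the clusters, provided that every cluster is well connected relative to its boundary.

This leaves a more basic question open. *How much accuracy must be lost because the clusters are unknown and some edges are misleading?* We show that, up to logarithmic factors, a unit of cluster boundary costs one data point with unlimited computation and $\sqrt d$ data points in polynomial time. For GTV minimization it can cost $d$.

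Our method uses the graph only to propose blocks of data that are likely to be homogeneous. It learns which blocks should cooperate by regressing their gradients on one another.

### A. Related Work

GTV minimization extends the network Lasso [2]. Recent analyses of such penalties treat large-dimensional least squares [3] and networks of dynamical systems [4]. For scalar observations, Fan and Guan [5] obtain optimal rates in polynomial time, and they also weight edges by effective resistance. They note that their discretization may be costly to extend to multi-dimensional parameters. Theorem 3 gives evidence of an inherent obstacle when clusters are unknown and the dimension is large.

Without a graph, the analysis of the clustered FL method in [6] requires separated clusters and a good initialization. Methods for mixed linear regression [7]–[9] avoid the initialization. They assume a common distribution within each cluster, and their sample bounds grow superlinearly in the inverse of the smallest cluster fraction. With a few large clusters they can use fewer than $\sqrt d$ points per node, so our results do not subsume theirs. The idea of comparing other nodes' gradients at one's own iterate appears in [9], [10].

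The closest work to our gradient estimator is by Marienwald, Fermanian and Blanchard [11], [12]. They estimate many mean vectors and gain a factor of up to $\sqrt d$ by tests or by penalized aggregation. We obtain this gain for general convex learning on graphs. Here, nodes with the same optimal model can have quite different gradients, for instance because their features have different covariances.

We also borrow the following tools:

- linearization of a graph by a random spanning tree [13], see also [14];
- approximation of a mean by a small subsample, due to Maurey and used for clustering in [15];
- prediction with long-term memory [16], [17], and the exponential-moment analysis of aggregation [18];
- reductions from planted cliques to Gaussian problems [19].

### B. Contribution

- We prove an oracle inequality with remainder $kd+\Phi\sqrt{d/\tau}$ for a method that runs in time $N^{O(\tau)}$ on $N$ data points (Theorem 1).
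- For merely convex losses, order $kd+\Phi\sqrt d$ data points suffice to match the best clustering to any fixed accuracy (Theorem 2).
- We give matching statistical and conditional computational lower bounds (Theorem 3). For a bounded number of clusters, they determine both rates for every boundary size (Corollary 4).
- We show that the network Lasso pays order $\Phi d$ even for two connected clusters on a grid (Proposition 5).

### C. Outline

Section II formulates the problem and Section III describes the method. Sections IV and V state the upper and lower bounds. All proofs are in the supplementary material.

### D. Notation

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\operatorname{avg}$ for a uniform average. The sub-exponential norm is $\|X\|_{\psi_1}=\inf\{t>0:\mathbb E e^{|X|/t}\le2\}$. Constants $c,C>0$ may change from line to line and are absolute unless stated otherwise. Running times count real arithmetic operations, evaluations of losses and gradients, and projections.

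## II. Problem Formulation

The empirical graph $\mathcal G=(\mathcal V,\mathcal E)$ is connected, with $n$ nodes and edge weights $A_e>0$. Node $i$ holds $m_i\ge0$ data points drawn from an unknown distribution $P_i$. All data points are independent. We set
$$N=\sum_i m_i\ge2,\qquad \Lambda=\log(2dN).$$

### A. Networked Models

Model parameters lie in a known compact convex set $W\subset\mathbb R^d$. The loss $\ell(w;z)$ is continuously differentiable in $w$, and the expected loss of node $i$ is $L_i(w)=\mathbb E_{z\sim P_i}\ell(w;z)$. A networked model $\mathbf w\in W^{\mathcal V}$ has total excess risk
$$\mathcal R(\mathbf w)=\sum_i m_i\Big(L_i(w_i)-\min_W L_i\Big).$$

**Assumption 1 (Convexity and tails).** Each $L_i$ is convex. For every node $i$, every $w\in W$ and every unit vector $v$, we have $\|\langle v,\nabla\ell(w;z)\rangle\|_{\psi_1}\le\sigma$ when $z\sim P_i$.

This assumption implies
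$$\|\nabla L_i(w)\|\le\sigma,\qquad \mathbb E\|\nabla\ell(w;z)\|^4\le C\sigma^4d^2,\qquad \|\ell(w;z)-\ell(w';z)\|_{\psi_1}\le\sigma\|w-w'\|.\tag{1}$$
The last bound follows by integrating the gradient along a segment.

**Assumption 2 (Curvature).** On $W$, each $L_i$ is $\alpha$-strongly convex and has a $\beta$-Lipschitz gradient, which vanishes at some $\theta_i\in W$. We write $\kappa=\beta/\alpha$.

Assumption 2 concerns expected losses, so it allows $m_i=1$. Our running example is **Gaussian regression**, the type of model used in the synthetic experiments of [1]. Here $W$ is the unit ball, $x\sim\mathcal N(0,I_d)$, $y=\langle x,\theta_i\rangle+\mathcal N(0,1)$ and $\ell=(y-\langle x,w\rangle)^2/2$. Both assumptions hold with $\alpha=\beta=1$ and $\sigma=C$, and
$$\mathcal R(\mathbf w)=\tfrac12\sum_i m_i\|w_i-\theta_i\|^2.$$

### B. Clusters and Their Boundary

Any $\mathbf u\in W^{\mathcal V}$ defines a clustering, whose clusters are the sets of nodes with a common value. Let $k(\mathbf u)$ be the number of clusters. With $\mathrm{res}_e$ the effective resistance of edge $e$ under conductances $A$, the **boundary size** is
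$$\Phi(\mathbf u)=\sum_{e=\{i,i'\}\in\mathcal E:\;u_i\ne u_{i'}}A_e\,\mathrm{res}_e.$$

Draw a spanning tree with probability proportional to the product of its edge weights. By Kirchhoff's theorem, it contains $e$ with probability $A_e\mathrm{res}_e$. Thus $\Phi(\mathbf u)$ is the expected number of boundary edges in the tree. It is at most the total number of boundary edges, and at most $n-1$.

## III. A Gradient Regression Method

### A. Cells and Blocks

Draw a spanning tree as above and list its nodes in depth-first preorder. List the data points in the same order. Cut this list into $Q=\lfloor N/h\rfloor$ **cells** of $h$ consecutive points, and set aside the remainder.

A **block** of scale $b\in\{1,2,4,\dots\}$ is a set of cells $\{ab+1,\dots,(a+1)b\}\subseteq\{1,\dots,Q\}$, with $a\ge 0$ an integer. An **anchor** is a nonempty set of fewer than $2T$ blocks of one scale. There are at most $(2N)^{2T}$ anchors.

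The method proceeds in **rounds**. In each round, every cell draws one of its unused points uniformly at random. For a block or a set of blocks $\mathcal A$, let $\hat\ell_{\mathcal A}$ be the average loss on the points just drawn from it. Put $\hat g_{\mathcal A}(w)=\nabla\hat\ell_{\mathcal A}(w)$.

### B. Denoising a Gradient

Fix $w$ and an anchor $\mathcal A$ of scale $b$. We solve the Lasso problem
$$\min_p\ \Big\|\hat g_{\mathcal A}-\sum_{B\notin\mathcal A}p_B\hat g_B\Big\|^2+\lambda\sum_{B\notin\mathcal A}|p_B|\,\|\hat g_B\|,\qquad \lambda=\frac{C_0\sigma\Lambda}{\sqrt{|\mathcal A|b}}.\tag{2}$$
The sums run over blocks of scale $b$, all gradients are evaluated at $w$, and $C_0$ is a large absolute constant. The fitted vector $\sum_Bp_B\hat g_B$ is denoted $v_{\mathcal A}(w)$. It suffices to solve (2) to additive accuracy $\sigma^2/N$.

The factor $\sqrt d$ arises here. The noise in a block gradient has norm about $\sigma\sqrt{d/b}$. Its component along an independent direction is only about $\sigma/\sqrt b$. The Lasso pays the product $\sigma^2\sqrt d/b$ of these two quantities, instead of the square of the first.

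### C. Assigning Models to Cells

Gradient steps produce a finite list $\mathcal L\subset W$ of candidate models. One last round assigns models to cells, following [16], [17].

A pattern $x\in\{0,1\}^Q$ marks the cells on which a candidate is active. Its prior $\pi(x)$ is the Markov chain that starts at $x_0=0$ and flips with probability $1/(Q+1)$ at each step. Every pair $(w,x)$ starts with weight $\pi(x)/|\mathcal L|$.

For $q=1,\dots,Q$, let $\bar w_q$ be the weighted mean of $w$ over the pairs with $x_q=1$. Then multiply the weight of each such pair by
$$\exp\big(\eta\,[\ell(\bar w_q;z_q)-\ell(w;z_q)-\chi]\big),\tag{3}$$
where $z_q$ is the point drawn from cell $q$. The forward recursion for Markov chains implements this with two numbers per candidate.

> **Algorithm 1.** Parameters: $T,J,P,h,\gamma,\eta,\chi$.
>
> 1. Form the cells and blocks. Set $\mathcal L=\{w_0\}$ for some $w_0\in W$.
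> 2. Repeat for $P$ phases:
>    - *Prune* (one round, skipped in the first phase). For each anchor $\mathcal A$, keep one minimizer of $\hat\ell_{\mathcal A}$ over $\mathcal L$. Discard all other candidates.
>    - *Descend* ($J$ rounds). In each round, for every $w\in\mathcal L$ and every anchor $\mathcal A$, add to $\mathcal L$ the projections onto $W$ of $w-\gamma\hat g_{\mathcal A}(w)$ and $w-\gamma v_{\mathcal A}(w)$.
> 3. Compute $\bar w_1,\dots,\bar w_Q$ by (3).
> 4. Give each data point the model of its cell, or $w_0$ if it was set aside. Output as $\hat w_i$ the average of these models over the points of node $i$, or $w_0$ if $m_i=0$.

The algorithm uses $R=P(J+1)$ rounds, and we always choose $h\ge2R$. At all times
$$\log|\mathcal L|\le CTJ\log N.\tag{4}$$
Nodes report only losses and gradients. Unlike the message passing in [1], however, the method needs a coordinator.

## IV. When Does It Work?

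Our main result needs no clustering assumption. The algorithm is not told $k$ or $\Phi$.

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*(a) Fix $\varepsilon\in(0,1]$ and $\tau\in\{1,\dots,d\}$. With suitable parameters, Algorithm 1 runs in time $N^{C\tau}\operatorname{poly}(n,d)$ and satisfies*
$$\mathbb E\,\mathcal R(\hat{\mathbf w})\le\inf_{\mathbf u\in W^{\mathcal V}}\Big\{(1+\varepsilon)\,\mathcal R(\mathbf u)+C\,\frac{\sigma^2}{\alpha}\,\Lambda^4\Big(k(\mathbf u)\,d+\Phi(\mathbf u)\sqrt{d/\tau}\Big)\Big\}.$$
*Here $C$ depends only on $\kappa$ and $\varepsilon$.*

*(b) Suppose that $L_i=L_{i'}$ whenever $\theta_i=\theta_{i'}$. Then a simplified version runs in time $\operatorname{poly}(N,n,d,\kappa)$ and satisfies, with an absolute constant $C$,*
$$\mathbb E\,\mathcal R(\hat{\mathbf w})\le C\kappa^5\,\frac{\sigma^2}{\alpha}\,\Lambda^4\big(k(\boldsymbol\theta)\,d+\Phi(\boldsymbol\theta)\sqrt d\big).$$

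Suppose that the optimal models are exactly clustered, and ignore logarithmic factors. Then $\tau=1$ matches the oracle rate $kd$ in polynomial time whenever $\Phi\lesssim k\sqrt d$. The choice $\tau=d$ matches it whenever $\Phi\lesssim kd$.

The theorem is informative even when the graph is not. Since $\Phi<n$, with $m$ points per node the average excess risk is of order at most $kd/(nm)+\sqrt d/m$. So about $\sqrt d$ points per node and $kd$ points in total suffice for small error.

Without curvature we obtain an additive guarantee.

**Theorem 2.** *Let Assumption 1 hold and let $W$ have diameter $D$. For each $\varepsilon\in(0,1]$, Algorithm 1 with suitable parameters runs in time $N^{C}\operatorname{poly}(n,d)$ and satisfies*
$$\mathbb E\,\mathcal R(\hat{\mathbf w})\le\inf_{\mathbf u\in W^{\mathcal V}}\Big\{\mathcal R(\mathbf u)+\sigma D\Big[\varepsilon N+C\Lambda^3\big(k(\mathbf u)d+\Phi(\mathbf u)\sqrt d\big)\Big]\Big\},$$
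*where $C$ depends only on $\varepsilon$.*

## V. What Cannot Be Improved?

Let $\Theta(\mathcal G,k,\Phi)$ be the set of assignments of unit-ball vectors with at most $k$ clusters and boundary size at most $\Phi$. Our computational lower bound rests on the following hypothesis, stated in [20].

**Conjecture (Bipartite planted clique).** Let $n_0$ and $d$ be polynomially related, and let $K=o(\sqrt{n_0})$ and $K'=o(\sqrt d)$. Consider an $n_0\times d$ matrix of independent fair bits, and the same matrix with a uniformly random $K\times K'$ submatrix set to one. No randomized polynomial-time test distinguishes the two with vanishing error probabilities.

**Theorem 3.** *Consider Gaussian regression with $d$ data points per node.*

*(a) For every graph, every $k\ge2$ and $4k\le\Phi\le n$, every estimator has worst-case expected excess risk at least $c(kd+\Phi)$ over $\Theta(\mathcal G,k,\Phi)$.*

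*(b) Assume the conjecture. Take any polynomial-time constructible sequence of graphs with $n$ polynomially related to $d$, and let $4\le\Phi=o(\sqrt n)$. No polynomial-time estimator has worst-case expected excess risk at most $\Phi\sqrt d/\log^3n$ over $\Theta(\mathcal G,2,\Phi)$ for all large $d$.*

*Both conclusions also hold for a chain of $nd$ nodes with one data point each.*

The hard instances in (b) contain a small cluster, which need not be connected. For bounded $k$, the restriction on $\Phi$ marks a real change of regime.

**Corollary 4.** *Fix $k\ge2$, and consider the model and graphs of Theorem 3(b) with any $4k\le\Phi\le n$. Up to logarithmic factors, the minimax excess risk over $\Theta(\mathcal G,k,\Phi)$ is $d+\Phi$. Under the conjecture, the best rate attainable in polynomial time is*
$$d+\Phi+\sqrt d\,\min\{\Phi,\sqrt n\}.$$

Finally, we compare with GTV minimization in the simplest model. Each node holds $d$ points from $\mathcal N(\theta_i,I_d)$, with average $\bar z_i$, and $\ell(w;z)=\|z-w\|^2/2$. Both assumptions hold on the unit ball with $\alpha=\beta=1$ and $\sigma=C$. The network Lasso minimizes
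$$\tfrac12\sum_i\|\bar z_i-w_i\|^2+\lambda\sum_{\{i,i'\}\in\mathcal E}A_{\{i,i'\}}\|w_i-w_{i'}\|.$$

**Proposition 5.** *Let $\mathcal G$ be the $q\times q$ torus with unit weights, where $q\ge C$. Let $\theta_i$ equal a fixed unit vector on one row and zero elsewhere. With probability at least $1/2$, the network Lasso has excess risk at least $c\,\Phi(\boldsymbol\theta)d$ simultaneously for all $\lambda\ge0$.*

## VI. Conclusion

In polynomial time, not knowing the clusters costs about $\sqrt d$ data points per unit of boundary, on any graph. Under a planted clique hypothesis this cannot be improved in general.

Several questions remain. The exponent of the running time in Theorem 1(a) grows with $\kappa$, and we do not know whether this is necessary. We have not determined the polynomial-time rate when $k$ grows and $\Phi\gg\sqrt n$. A version that communicates only along edges would also be useful.

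## References

[1] Y. SarcheshmehPour, Y. Tian, L. Zhang, A. Jung, "Clustered federated learning via generalized total variation minimization," *IEEE Trans. Signal Process.*, 2023.

[2] D. Hallac, J. Leskovec, S. Boyd, "Network Lasso: Clustering and optimization in large graphs," *KDD*, 2015.

[3] E. Schnoor, M. Tiomoko, A. Jung, "A large-dimensional analysis of least-squares federated learning via generalized total variation minimization," arXiv:2610.20075.

[4] C. Donnat, O. Klopp, H. Tyagi, "Joint learning of a network of linear dynamical systems via total variation penalization," arXiv:2511.18737.

[5] Z. Fan, L. Guan, "Approximate $\ell_0$-penalized estimation of piecewise-constant signals on graphs," arXiv:1703.01421.

[6] A. Ghosh, J. Chung, D. Yin, K. Ramchandran, "An efficient framework for clustered federated learning," arXiv:2006.04088.

[7] W. Kong, R. Somani, Z. Song, S. Kakade, S. Oh, "Meta-learning for mixed linear regression," arXiv:2002.08936.

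[8] L. Su, J. Xu, P. Yang, "Global convergence of federated learning for mixed regression," arXiv:2206.07279.

[9] A. Jain, R. Sen, W. Kong, A. Das, A. Orlitsky, "Linear regression using heterogeneous data batches," *NeurIPS*, 2024.

[10] M. Werner, L. He, M. Jordan, M. Jaggi, S. P. Karimireddy, "Provably personalized and robust federated learning," *TMLR*, 2023.

[11] H. Marienwald, J.-B. Fermanian, G. Blanchard, "High-dimensional multi-task averaging and application to kernel mean embedding," *AISTATS*, 2021.

[12] G. Blanchard, J.-B. Fermanian, H. Marienwald, "Estimation of multiple mean vectors in high dimension," preprint, 2024.

[13] N. Cesa-Bianchi, C. Gentile, F. Vitale, G. Zappella, "Random spanning trees and the prediction of weighted graphs," *JMLR*, 2013.

[14] O. H. Madrid Padilla, J. Sharpnack, J. Scott, R. Tibshirani, "The DFS fused lasso: Linear-time denoising over general graphs," arXiv:1608.03384.

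[15] M. Inaba, N. Katoh, H. Imai, "Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering," *SoCG*, 1994.

[16] O. Bousquet, M. Warmuth, "Tracking a small set of experts by mixing past posteriors," *JMLR*, 2002.

[17] W. Koolen, D. Adamskiy, M. Warmuth, "Putting Bayes to sleep," *NIPS*, 2012.

[18] A. Juditsky, P. Rigollet, A. Tsybakov, "Learning by mirror averaging," *Ann. Statist.*, 2008.

[19] Z. Ma, Y. Wu, "Computational barriers in minimax submatrix detection," *Ann. Statist.*, 2015.

[20] M. Brennan, G. Bresler, "Reducibility and statistical-computational gaps from secret leakage," *COLT*, 2020.

[21] J. Tropp, "The expected norm of a sum of independent random matrices: An elementary approach," *High Dimensional Probability VII*, 2016.

## Supplementary Material

For a data point $j$, let $L_j$ and $\theta_j$ be those of the node that holds it. For a set $\mathcal S$ of blocks of one scale, define the following averages over all data points in $\mathcal S$:
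$$F_{\mathcal S}=\operatorname{avg}_jL_j,\qquad D_{\mathcal S}=\operatorname{avg}_j\big(L_j-\min_WL_j\big),$$
$$H_{\mathcal S}=\operatorname{avg}_j\|\nabla L_j\|^2,\qquad V_{\mathcal S}=\operatorname{avg}_j\|\nabla L_j-\nabla F_{\mathcal S}\|^2\le H_{\mathcal S}.$$
Define $D_q$ in the same way for a cell $q$. Let $D'_q$ be the corresponding average over the points of that cell that are unused before the last round.

### A. Proof of Theorem 1

The proof uses two helper lemmas, which are stated and proved in Subsection B. Lemma 6 bounds the error of gradient regression, and Lemma 7 analyzes the assignment (3).

By rescaling $w$ and $\ell$, we may assume $\sigma=\alpha=1$. Then $\beta=\kappa$. Strong convexity and (1) give $\|w-\theta_j\|\le1$ and $L_j(w)-\min L_j\le1$ for all $w\in W$.

In the proof of (a), constants $C$ may depend on $\kappa$. Constants $C_\delta$ may also depend on a small number $\delta=\delta(\kappa,\varepsilon)\le1/2$. We choose
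$$T=\lceil\tau/\delta\rceil,\quad J=\lceil2\kappa^2\log(1/\delta)\rceil,\quad P=\lceil\log_2N\rceil+1,\quad h=\lceil R/\delta\rceil,$$
together with $\gamma=\kappa^{-2}$, $\eta=1/8$ and $\chi=0$. Then $h\le C_\delta\Lambda$, and (4) gives the running time.

**Step 1: Decomposing a clustering.** Fix $\mathbf u$, and let $Z$ be the number of times it changes along the node order. A depth-first traversal crosses each tree edge twice, so
$$\mathbb EZ\le2\Phi(\mathbf u).\tag{5}$$
Condition on the tree from now on.

Call a cell *pure* if $\mathbf u$ is constant on it. At most $(Z+1)h$ data points lie outside pure cells. The pure cells form at most $Z+1$ intervals on which $\mathbf u$ is constant. Each interval is a disjoint union of blocks, with at most two of each scale.

Collect these blocks into *groups* according to their scale and their value of $\mathbf u$. Then
$$\#\{\text{groups}\}\le Ck(\mathbf u)\Lambda,\qquad\sum_{\text{groups }\mathcal S}|\mathcal S|\le C(Z+1)\Lambda.\tag{6}$$

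**Step 2: The list contains a good model for each group.** Fix a group $\mathcal S$ of $s$ blocks of scale $b$. Let $\theta$ minimize $F_{\mathcal S}$ over $W$, and put
$$\Delta^2=D_{\mathcal S}(\theta),\qquad\rho^2=\Lambda^2\Big(\frac d{sb}+\frac{\sqrt{d/\tau}}b\Big).$$
We claim that the final list satisfies
$$\mathbb E\min_{w\in\mathcal L}D_{\mathcal S}(w)\le(1+C\sqrt\delta)\,\Delta^2+C_\delta\rho^2.\tag{7}$$

To prove this, we track one element $w$ of the list, starting at $w_0$.

- If $s<2T$, we always use the anchor $\mathcal A=\mathcal S$ and follow the step along $\hat g_{\mathcal A}$.
- If $s\ge 2T$, in each round we draw a fresh uniform $T$-subset $\mathcal A$ of $\mathcal S$ and follow the step along $v_{\mathcal A}$.

In a pruning round, we move to the candidate kept by $\mathcal A$. These choices belong to the analysis only, since the algorithm tries every anchor.

Let $r=(\mathbb E\|w-\theta\|^2)^{1/2}$. Assumption 2 gives
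$$H_{\mathcal S}(w)\le\kappa^2\operatorname{avg}_j\|w-\theta_j\|^2\le2\kappa^2\|w-\theta\|^2+4\kappa^2\Delta^2.\tag{8}$$

*Descent.* The exact projected gradient step for $F_{\mathcal S}$ fixes $\theta$. It contracts squared distances by the factor $1-2\gamma+\gamma^2\kappa^2=1-\kappa^{-2}$.

Apply Lemma 6 together with (8) and the inequality $\Lambda\sqrt{H_{\mathcal S}/(Tb)}\le H_{\mathcal S}/T+\Lambda^2/b$. The direction we follow then differs from $\nabla F_{\mathcal S}(w)$ by at most $C\delta(r^2+\Delta^2)+C\rho^2$ in mean square. For small $\delta$, Minkowski's inequality gives
$$r_{\rm new}\le\Big(1-\frac1{4\kappa^2}\Big)r+C(\sqrt\delta\,\Delta+\rho).$$
Hence the $J$ descent rounds of a phase replace $r$ by at most
$$\sqrt\delta\,r+C(\sqrt\delta\,\Delta+\rho).\tag{9}$$

*Pruning.* Condition on the past and on $\mathcal A$. Let $F'$ be the conditional mean of $\hat\ell_{\mathcal A}$. It is the average of $L_j$ over the unused points of $\mathcal A$, so it is $1$-strongly convex.

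Let $\zeta$ be the Lipschitz constant of $\hat\ell_{\mathcal A}-F'$ on the finite set $\mathcal L$. By (1) and Bernstein's inequality,
$$\Pr(\zeta>x)\le2|\mathcal L|^2e^{-c|\mathcal A|bx^2}\qquad(0<x\le1).$$
Since $|\mathcal A|\in\{T,s\}$ and $T\le C_\delta d$, the bound (4) gives
$$\mathbb E\min(\zeta^2,1)\le\frac{C\log(2|\mathcal L|)}{|\mathcal A|b}\le C_\delta\rho^2.$$

The candidate $w'$ kept by $\mathcal A$ satisfies $\hat\ell_{\mathcal A}(w')\le\hat\ell_{\mathcal A}(w)$. Therefore
$$\tfrac12\|w'-w\|^2\le F'(w')-F'(w)-\langle\nabla F'(w),w'-w\rangle\le\big(\zeta+\|\nabla F'(w)\|\big)\|w'-w\|.$$
As $W$ has diameter at most $2$, we get $\|w'-w\|\le2\|\nabla F'(w)\|+2\min(\zeta,1)$.

At least half of each cell is unused. So the mean of $\|\nabla F'(w)\|^2$ over the choice of $\mathcal A$ is at most $2H_{\mathcal S}(w)$. By (8), pruning replaces $r$ by at most
$$C(r+\Delta)+C_\delta\rho.\tag{10}$$

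*Iteration.* Let $r_p$ be the value of $r$ just before the descent of phase $p$. For small $\delta$, (9) and (10) give
$$r_{p+1}\le r_p/2+C\Delta+C_\delta\rho.$$
Since $r_1\le2$ and $\rho\ge1/N$, it follows that $r_P\le C\Delta+C_\delta\rho$. The last descent is not followed by pruning, so it ends with $r\le C\sqrt\delta\,\Delta+C_\delta\rho$.

By (8), $\|\nabla F_{\mathcal S}(\theta)\|\le2\kappa\Delta$. Smoothness then gives $\mathbb ED_{\mathcal S}(w)\le\Delta^2+2\kappa\Delta r+\kappa r^2/2$. Young's inequality for the product $\Delta\rho$ proves (7).

**Step 3: Assigning the models.** Consider a pure cell $q$ on which $\mathbf u$ has value $u_q$. At most a fraction $\delta$ of its points is used, so $D'_q\le(1+2\delta)D_q$. In the other direction, for all $w\in W$,
$$D_q(w)\le D'_q(w)+\delta\kappa\|w-u_q\|^2+\frac\kappa h\sum_{j\text{ used}}\|u_q-\theta_j\|^2.$$
Strong convexity gives $\|w-u_q\|^2\le4D'_q(w)+4D'_q(u_q)$. Each point is used with probability at most $\delta$, so the last term has mean at most $2\kappa\delta D_q(u_q)$. Thus
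$$\mathbb ED_q(\bar w_q)\le(1+C\delta)\,\mathbb ED'_q(\bar w_q)+C\delta D_q(u_q).\tag{11}$$

Apply Lemma 7 to the $sb$ cells of a group $\mathcal S$, with the candidate that minimizes $D_{\mathcal S}$. Combine it with (7), (11) and $\log|\mathcal L|\le C_\delta d\Lambda$. Since $sb\Delta^2\le\sum_{q}D_q(u_q)$, where $q$ runs over these cells, we obtain
$$\mathbb E\sum_{q}D_q(\bar w_q)\le(1+C\sqrt\delta)\sum_{q}D_q(u_q)+C_\delta\Lambda^2\big(d+s\sqrt{d/\tau}\big).$$

Multiply by $h$ and sum over the groups using (6). The points outside pure cells add at most $(Z+1)h$. By convexity, averaging the models within a node does not increase the total. Hence
$$\mathbb E\,\mathcal R(\hat{\mathbf w})\le(1+C\sqrt\delta)\,\mathcal R(\mathbf u)+C_\delta\Lambda^4\big(k(\mathbf u)d+Z\sqrt{d/\tau}\big).$$
Now average over the tree using (5), and choose $\delta$ with $C\sqrt\delta\le\varepsilon$. This proves (a).

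**Part (b).** Constants are now absolute. Take $T=P=\tau=1$, $J=\lceil4\kappa^2\log N\rceil$ and $h=2R$, with $\gamma,\eta,\chi$ as before. Run only those sequences of steps that use the same anchor and the same type of direction in every round. Let $\mathcal L$ consist of their endpoints, of which there are at most $4N$.

Take $\mathbf u=\boldsymbol\theta$. For each group we have $V_{\mathcal S}=0$ and $\Delta=0$, so Lemma 6 holds with any fixed block of $\mathcal S$ as the anchor. The mean squared gradient error is at most
$$C\Lambda\kappa r/\sqrt b+C\rho^2\le r^2/16+C\kappa^2\rho^2.$$
Each round therefore gives $r_{\rm new}\le(1-\frac1{4\kappa^2})r+C\rho/\kappa$. At the end, $r\le C\kappa\rho$ and $\mathbb E\min_{\mathcal L}D_{\mathcal S}\le C\kappa^3\rho^2$.

On pure cells we have $D_q=D'_q$. Lemma 7, together with (5), (6) and $h\le C\kappa^2\Lambda$, completes the proof. ∎

### B. Helper Lemmas

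**Lemma 6 (Gradient regression).** *Let Assumption 1 hold. Condition on everything before a given round, and fix $w\in W$ and a set $\mathcal S$ of $s$ blocks of scale $b$. If $s<2T$, let $v=\hat g_{\mathcal S}(w)$. Otherwise let $v=v_{\mathcal A}(w)$ for a uniform $T$-subset $\mathcal A$ of $\mathcal S$. Then*
$$\mathbb E\|v-\nabla F_{\mathcal S}(w)\|^2\le C\Big(\frac1T+\frac Rh\Big)V_{\mathcal S}(w)+C\sigma\Lambda\sqrt{\frac{H_{\mathcal S}(w)}{Tb}}+C\sigma^2\Lambda\Big(\frac d{sb}+\frac{\sqrt{d/T}}b\Big).$$
*If $V_{\mathcal S}(w)=0$, the same bound holds for every fixed $T$-subset $\mathcal A$.*

*Proof.* We omit the argument $w$. Let $g_B=\mathbb E\hat g_B$, which is the average of $\nabla L_j$ over the unused points of $B$. For a set of blocks, $g$ denotes the average of the $g_B$. The vectors $\hat g_B$ are independent, and (1) gives $\mathbb E\|\hat g_B-g_B\|^2\le C\sigma^2d/b$.

All cells have the same number of unused points, which is at least $h/2$. Jensen's inequality gives
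$$\operatorname{avg}_{B\in\mathcal S}\|g_B\|^2\le2H_{\mathcal S},\qquad\operatorname{avg}_{B\in\mathcal S}\|g_B-\nabla F_{\mathcal S}\|^2\le2V_{\mathcal S}.$$
The vectors $\nabla L_j-\nabla F_{\mathcal S}$ sum to zero over $\mathcal S$. Applying the Cauchy–Schwarz inequality to their sum over the used points yields
$$\|g_{\mathcal S}-\nabla F_{\mathcal S}\|^2\le4(R/h)V_{\mathcal S}.\tag{12}$$
This settles the case $s<2T$.

Now let $s\ge2T$. Sampling without replacement gives
$$\mathbb E\|g_{\mathcal A}-g_{\mathcal S}\|^2\le2V_{\mathcal S}/T,\qquad\|g_{\mathcal A}-g_{\mathcal S\setminus\mathcal A}\|\le2\|g_{\mathcal A}-g_{\mathcal S}\|.\tag{13}$$
This is the only use of the randomness of $\mathcal A$. If $V_{\mathcal S}=0$, then (13) holds for every fixed $\mathcal A$.

Given $\mathcal A$, the noise $\xi=\hat g_{\mathcal A}-g_{\mathcal A}$ is independent of all $\hat g_B$ with $B\notin\mathcal A$. By Bernstein's inequality and a union bound, with probability at least $1-(dN)^{-4}$,
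$$2|\langle\xi,\hat g_B\rangle|\le\lambda\|\hat g_B\|\quad\text{for all }B\notin\mathcal A.$$

On this event, compare the solution $p$ of (2) with the uniform weights $p^*$ on $\mathcal S\setminus\mathcal A$. Their fitted vector is $v^*=\hat g_{\mathcal S\setminus\mathcal A}$. Optimality of $p$ gives
$$\begin{aligned}\|v-g_{\mathcal A}\|^2&\le\|v^*-g_{\mathcal A}\|^2+2\langle\xi,v-v^*\rangle+\lambda\sum_B(|p_B^*|-|p_B|)\|\hat g_B\|\\&\le\|v^*-g_{\mathcal A}\|^2+2\lambda\operatorname{avg}_{B\in\mathcal S\setminus\mathcal A}\|\hat g_B\|.\end{aligned}$$
By (13), the first term has mean at most $CV_{\mathcal S}/T+C\sigma^2d/(sb)$. The second has mean at most $C\lambda(\sqrt{H_{\mathcal S}}+\sigma\sqrt{d/b})$.

Off the event, comparison with $p=0$ gives $\|v\|\le2\|\hat g_{\mathcal A}\|$. By (1) and the Cauchy–Schwarz inequality, this case contributes at most $C\sigma^2/N^2$. Solving (2) inexactly adds at most $C\sigma^2/N$. Both terms are absorbed by $C\sigma^2d/(sb)$. Combining these bounds with (12) and (13) proves the lemma. ∎

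**Lemma 7 (Assignment).** *Let Assumption 1 hold and let $W$ have diameter $D$. Take either $(\eta,\chi)=(\delta/(4\sigma D),\,\delta\sigma D)$ with $\delta\le1$, or, under Assumption 2, $(\eta,\chi)=(\alpha/(8\sigma^2),\,0)$. Condition on everything before the last round. For each $w\in\mathcal L$ and each union $X$ of $s$ intervals of cells,*
$$\mathbb E\sum_{q\in X}\big(D'_q(\bar w_q)-D'_q(w)\big)\le\frac{\log|\mathcal L|+2s\log(Q+1)+1}\eta+\chi|X|.$$

*Proof.* If $\|Y\|_{\psi_1}\le a\le1/2$, then $\mathbb E|Y|^t\le2\,t!\,a^t$ for all integers $t\ge1$. Hence $\mathbb Ee^Y\le1+\mathbb EY+4a^2$.

Condition also on the draws from the cells before $q$. Let $\mu$ be the distribution of the candidate under the normalized weights of the active pairs. Its mean is $\bar w_q$. In both cases $\eta\sigma D\le1/2$, so by (1),
$$\mathbb E\,\mathbb E_{w'\sim\mu}\,e^{\eta[\ell(\bar w_q;z_q)-\ell(w';z_q)]}\le1+\eta\,\mathbb E_\mu\big[D'_q(\bar w_q)-D'_q(w')\big]+4\eta^2\sigma^2\,\mathbb E_\mu\|w'-\bar w_q\|^2.$$
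The middle term is nonpositive by convexity. Under Assumption 2 it is at most $-(\eta\alpha/2)\,\mathbb E_\mu\|w'-\bar w_q\|^2$. In both cases the right side is at most $e^{\eta\chi}$.

The total weight is therefore a supermartingale that starts at $1$. By Jensen's inequality, the final weight of the pair $(w,\mathbf 1_X)$ has nonpositive expected logarithm. Expanding this logarithm and using $\pi(\mathbf 1_X)\ge(Q+1)^{-2s}/e$ gives the claim. ∎

### C. Proof of Theorem 2

Rescale so that $\sigma=D=1$, and let $\delta=c\varepsilon$. Take $P=1$, $T=J=\lceil\delta^{-2}\rceil$, $h=2\lceil R/\delta^2\rceil$, $\gamma=\chi=\delta$ and $\eta=\delta/4$. Then $h\le C_\delta$ and $\log|\mathcal L|\le C_\delta\log N$.

Form the groups as in Step 1. For a group $\mathcal S$, track the iterates $w_t$ and directions $v_t$ as in Step 2, with $\tau=1$ in the definition of $\rho$. Since $H_{\mathcal S}\le1$, Lemma 6 shows that the error $e_t=v_t-\nabla F_{\mathcal S}(w_t)$ satisfies $\mathbb E\|e_t\|^2\le C(\delta^2+\rho^2)$.

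For any $u\in W$, convexity and the nonexpansiveness of projections give
$$F_{\mathcal S}(w_t)-F_{\mathcal S}(u)\le\frac{\|w_t-u\|^2-\|w_{t+1}-u\|^2}{2\gamma}+\frac\gamma2\|v_t\|^2+\|e_t\|.$$
If $\rho\le1$, then $\mathbb E\|v_t\|^2\le C$. Averaging over $t$ yields
$$\mathbb E\min_{\mathcal L}D_{\mathcal S}\le D_{\mathcal S}(u)+C(\delta+\rho)\le D_{\mathcal S}(u)+C\delta+C\rho^2/\delta.$$
If $\rho>1$, this bound is trivial, because excess losses lie in $[0,1]$. For the same reason, $|D_q-D'_q|\le R/h\le\delta$.

Apply Lemma 7 to each group, multiply by $h$, and sum as in Step 3. With (5) and (6) we obtain
$$\mathbb E\,\mathcal R(\hat{\mathbf w})\le\mathcal R(\mathbf u)+C\delta N+C_\delta\Lambda^3\big(k(\mathbf u)d+\Phi(\mathbf u)\sqrt d\big).\qquad∎$$

### D. Proof of Theorem 3

Call node $i$ *light* if $\sum_{e\ni i}A_e\mathrm{res}_e\le4$. These sums add up to $2(n-1)$, so at least half of the nodes are light. An assignment that vanishes outside $K$ light nodes has boundary size at most $4K$.

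**Part (a).** We use two families of assignments, each equal to zero on all other nodes.

- Give each of $k-1$ light nodes an arbitrary vector in $\{\pm1/(2\sqrt d)\}^d$.
- Give each of $\lfloor\Phi/4\rfloor$ light nodes the vector $0$ or $e_1/\sqrt d$.

Both families are hypercubes inside $\Theta(\mathcal G,k,\Phi)$, of dimensions $(k-1)d$ and $\lfloor\Phi/4\rfloor$. In each, neighbouring assignments are at squared distance $1/d$. Their data distributions have Kullback–Leibler divergence $1/2$. Since $\mathcal R$ is $d/2$ times the squared error, Assouad's lemma gives the lower bounds $c(k-1)d$ and $c\Phi$.

**Part (b).** Suppose that such an estimator exists. We construct a test for the planted problem with
$$n_0=\lfloor n/2\rfloor,\qquad K=\lfloor\Phi/4\rfloor,\qquad K'=\lfloor\sqrt d/\log n\rfloor.$$

*From bits to Gaussians.* This step follows [19]. Let $a=c_1/\sqrt{\log n}$. Let $\nu_1$ be $\mathcal N(a,1)$ conditioned on $(-\infty,1/(4a)]$. For a small constant $c_1$, the conditioning removes mass $o(1/(nd))$.

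The density of $\nu_1$ relative to $\mathcal N(0,1)$ is at most $e^{1/4}(1+o(1))<2$. So $\nu_0=2\mathcal N(0,1)-\nu_1$ is a probability measure, and both measures can be sampled by rejection. Replace each bit $x$ of the matrix by a draw from $\nu_x$.

Up to total variation $o(1)$, the result is $M+G$, where $G$ is a standard Gaussian matrix. Under the null hypothesis, $M=0$. Under the alternative, $M$ equals $a$ on the planted submatrix and zero elsewhere, so that
$$\|M\|^2=a^2KK'=\Omega\big(\Phi\sqrt d/\log^2n\big).$$
Add and subtract a fresh standard Gaussian matrix, and divide by $\sqrt2$. Given $M$, this produces independent matrices $Y,Y'$ with mean $M/\sqrt2$ and standard Gaussian noise.

*From Gaussians to regression.* Identify the rows with $n_0$ light nodes. For each such node, draw a standard Gaussian $d\times d$ matrix $X_i$. With probability $1-o(1)$, all of them have operator norm at most $3\sqrt d$. Generate the labels
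$$y_i=\frac{X_iY_i}{3\sqrt d}+\mathcal N\Big(0,\ I-\frac{X_iX_i^T}{9d}\Big),$$
where $Y_i$ is row $i$ of $Y$. Given $M$ and $X_i$, we have $y_i\sim\mathcal N(X_i\theta_i,I)$ with $\theta_i=M_i/\sqrt{18d}$.

Give all other nodes data with $\theta_i=0$. Up to total variation $o(1)$, this is Gaussian regression with $\boldsymbol\theta\in\Theta(\mathcal G,2,\Phi)$.

*The test.* Run the estimator, and let $\hat M$ have rows $\sqrt{18d}\,\hat w_i$. Declare a planted submatrix if $\hat M\ne0$ and
$$\langle\hat M,Y'\rangle/\|\hat M\|>a\sqrt{KK'}/4.$$
We may analyze this test under the exact Gaussian model. Under the null hypothesis, the statistic is standard normal, while the threshold tends to infinity.

Under the alternative, $\mathbb E\|\hat M-M\|^2\le36\,\Phi\sqrt d/\log^3n=o(\|M\|^2)$. So with probability $1-o(1)$, we have $\|\hat M-M\|\le\|M\|/2$. The statistic is then normal with unit variance and mean at least $\sqrt{3/8}\,\|M\|$. Both error probabilities vanish, which contradicts the conjecture.

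**One data point per node.** Start from a chain of $n$ nodes. Replace each node by $d$ consecutive nodes that hold one of its points each. The boundary size is unchanged, and averaging the $d$ estimates does not increase the excess risk. Both lower bounds therefore carry over. ∎

### E. Proof of Corollary 4

The lower bounds follow from Theorem 3, where part (b) is applied with boundary size $\min\{\Phi,\sqrt n/\log n\}$. Theorem 1 gives the rate $d+\Phi$ with $\tau=d$, and the rate $d+\Phi\sqrt d$ with $\tau=1$. It remains to attain $d+\Phi+\sqrt{nd}$ in polynomial time. We use a spectral dimension reduction similar to that in [7]. We may assume $d>k$.

Split each local dataset into three nearly equal parts. Let $\theta_i+\xi_i$ and $\theta_i+\xi'_i$ be the averages of $yx$ over the first two parts. The noise vectors are independent and centred. Their one-dimensional marginals have $\psi_1$-norm at most $C/\sqrt d$.

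Stack the vectors $\theta_i,\xi_i,\xi_i'$ as the rows of matrices $M,\Xi,\Xi'$. Let $\Pi$ project onto the column space of $M$, which has dimension at most $k$. Put $\Gamma=M^TM$, and let $\hat\Gamma$ be the symmetric part of $(M+\Xi)^T(M+\Xi')$. For every unit vector $v$,
$$|v^T(\hat\Gamma-\Gamma)v|\le\tfrac12v^T\Gamma v+\omega,\qquad\omega=\tfrac12\|\Pi(\Xi+\Xi')\|^2+\|\Xi^T\Xi'\|_{\rm op}.\tag{14}$$

The first term of $\omega$ has mean at most $Ck$. For the second, we use the following inequality from [21]. Independent centred $d\times d$ matrices $S_i$ satisfy
$$\mathbb E\Big\|\sum_iS_i\Big\|_{\rm op}\le C\sqrt{v_*\log(2d)}+C\log(2d)\Big(\mathbb E\max_i\|S_i\|_{\rm op}^2\Big)^{1/2},$$
where $v_*$ is the larger of the operator norms of $\sum_i\mathbb ES_iS_i^T$ and $\sum_i\mathbb ES_i^TS_i$. For $S_i=\xi_i\xi_i'^T$, we have $v_*\le Cn/d$ and $\mathbb E\max_i\|S_i\|_{\rm op}^2\le C\Lambda^4$. Hence $\mathbb E\omega\le C\Lambda^3(k+\sqrt{n/d})$.

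Let $U$ be spanned by the top $k$ eigenvectors of $\hat\Gamma$. Applying (14) on the kernel of $\Gamma$ shows that the remaining eigenvalues are at most $\omega$. Applying it again gives $v^T\Gamma v\le4\omega$ for unit vectors $v\perp U$. Since $\Gamma$ has rank at most $k$,
$$\sum_i\operatorname{dist}(\theta_i,U)^2\le4k\omega.$$

Finally, apply Theorem 1(a) to the third part of the data, with parameter set $W\cap U$ of dimension $k$. The optimal models in this set are the projections of the $\theta_i$. They have at most $k$ clusters and boundary size at most $\Phi$. The total expected excess risk is at most
$$2kd\,\mathbb E\omega+C\Lambda^4(k^2+\Phi\sqrt k)\le Ck^2\Lambda^4\big(d+\Phi+\sqrt{nd}\big).\qquad∎$$

### F. Proof of Proposition 5

Let $\mathcal C$ be the distinguished row and $v$ its unit vector. Put $\xi_i=\bar z_i-\theta_i\sim\mathcal N(0,I/d)$. For $q\ge C$, with probability at least $1/2$,
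$$\sum_{i\in\mathcal C}\|\xi_i\|\ge q/2,\qquad\sum_{i\in\mathcal C}\langle v,\xi_i\rangle\le q/20.$$
Work on this event and fix any $\lambda\ge0$. Let $f_i=\hat w_i-\theta_i$, and suppose that $\sum_i\|f_i\|^2\le10^{-4}q$. Then the norms $\|f_i\|$ sum to at most $q/100$ over each row.

The optimality conditions read
$$\xi_i-f_i=\lambda\sum_{i'\sim i}u_{ii'}.$$
Here $u_{ii'}=-u_{i'i}$ has norm at most one. It is the unit vector along $\hat w_i-\hat w_{i'}$ whenever this difference is nonzero. Summing norms over $\mathcal C$ gives $4\lambda q\ge0.49q$, so $\lambda>0.12$.

Now take inner products with $v$ and sum over $\mathcal C$. The edges inside the row cancel. Each of the $2q$ boundary edges satisfies $\langle v,u_{ii'}\rangle\ge1-2\|f_i-f_{i'}\|$. Hence $\lambda(2q-0.08q)\le0.06q$, so $\lambda<0.04$. This is a contradiction.

The excess risk is therefore at least $10^{-4}qd/2$. Since $\Phi(\boldsymbol\theta)\le2q$, the proposition follows. ∎
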